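# Stable Matching with Faulty Predictions: Optimal Robustness to Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

McCauley, Moseley, Niaparast and Singh (2026) showed that deferred acceptance finds a stable matching after every hospital prunes its list to a predicted window, provided that some stable matching lies inside *all* the windows. We remove this promise and determine what its failure costs.

Suppose that $k$ of the $n$ windows are wrong, and define the instability of a matching as the number of agents needed to cover its blocking pairs. The earlier algorithm can have instability $n/2$ when $k=2$. We achieve expected instability $O(\sqrt{nk})$ in the same running time, which is linear in the total window length. With $O(sn)$ additional time we achieve $O(kn/(s+1))$ without knowing $k$. The earlier theorem is the case $k=0$.

We also prove matching lower bounds for randomized algorithms. With windows of length $w$, reaching instability $t$ takes $\Theta(nw)$ queries above a threshold of order $\sqrt{nk}$, and $\Theta(nw+n^2k/(k+t))$ queries below it.

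## 1 Introduction

In a large market such as a national residency match, a hospital can evaluate only a small fraction of the applicants. Past outcomes suggest where on its list its eventual match will lie, so it is natural to examine only a window around that position.

McCauley et al. (2026) gave this practice a theoretical basis. Their *window-truncated deferred-acceptance* algorithm (WDA) discards all pairs outside the hospitals' windows and runs resident-proposing deferred acceptance (DA). Their main theorem (Theorem 3.4) states that the output is stable in the full market whenever some stable matching survives the pruning. They also show that testing the accuracy of a prediction can take $\Omega(n^2)$ queries, even when only six agents are mispredicted (Theorem 5.1).

Among thousands of learned predictions, however, a few will be wrong, and then the main theorem gives no guarantee. This raises two questions.

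1. **Robustness:** If a few windows are wrong, can the damage be confined to a few agents at no extra cost?
2. **Efficiency:** How many queries does each level of stability require?

### 1.1 Our Model: Predictions with Outliers

An instance $I$ has a set $R$ of $n$ residents and a set $H$ of $n$ hospitals. Each agent $a$ has a strict, complete preference list $L(a)$. As in Ng and Hirschberg (1990), a unit-cost *query* returns either the agent at a given rank of a list or the rank of a given agent on a list.

Each hospital is given a *window*, a nonempty interval of ranks on its list. We write $W$ for the total length of the windows. Given a stable matching $\mu$, a hospital $h$ is an *outlier* if $\mu(h)$ lies outside its window. The predictions have *at most $k$ outliers* if this holds for some stable $\mu$. The algorithm is not told which hospitals are outliers, and their errors may be arbitrarily large in either direction.

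The *instability* $\tau(M)$ of a matching $M$ is the minimum size of a set of agents that meets every blocking pair of $M$ in $I$. Thus $\tau(M)=0$ exactly when $M$ is stable. In general, removing at most $\tau(M)$ couples from a perfect matching $M$ leaves a stable matching of the remaining market.

### 1.2 Our Contributions

**Robustness at no extra cost.** WDA does not tolerate outliers: two of them can cause instability $n/2$ (Lemma 3.1). We repair it by setting aside $\lfloor\sqrt{nk}\rfloor$ random residents before running it. The resulting algorithm reads only the windows, takes $O(W)$ time, and has expected instability at most $5\sqrt{nk}$ (Theorem 3.4).

**Trading queries for stability.** A second algorithm also looks outside the windows for $s$ random residents. It takes $O(W+sn)$ time and has expected instability at most

$$6k+2k\,\frac{n-s}{s+1}$$

(Theorem 3.5). It does not need to know $k$, and its output is exactly stable when $k=0$. The main theorem of McCauley et al. is therefore a special case.

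**Matching lower bounds.** Let $Q(n,w,k,t)$ be the least worst-case number of queries with which a randomized algorithm can output a perfect matching of instability at most $t$ with probability at least $9/10$. Here the windows have length at most $w$ and there are at most $k$ outliers. Theorem 5.1 shows that, for an absolute constant $c>0$, all $3\le w\le n$ and all $t\le cn$,

$$
Q(n,w,k,t)=
\begin{cases}
\Theta(nw) & \text{if } t\ge 50\sqrt{nk},\\[4pt]
\Theta\!\left(nw+\dfrac{n^2k}{k+t}\right) & \text{if } k\ge2 \text{ and } t\le c\sqrt{nk}.
\end{cases}
\tag{1}
$$

So each algorithm is optimal in its range. For constant $w$ and constant $k\ge2$, the complexity jumps from $\Theta(n)$ to $\Theta(n^{3/2})$ when $t$ drops by a constant factor near $\sqrt n$.

**Exact stability without a promise.** Finally, we show how to enlarge wrong windows until a stable matching is found. The total enlargement is at most twice the total prediction error (Theorem 4.2). This result bounds window lengths and distinct proposals. It does not bound running time.

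### 1.3 Related Work

**Predictions and warm starts.** The closest work is McCauley et al. (2026), whose window model we use. Garg and Hu (2020) reach a stable matching from an arbitrary vector of ranks in $O(n^2)$ time, and find the nearest one in polynomial time. Their running-time bounds do not improve with the accuracy of the starting vector.

**Approximate stability.** Gonczarowski et al. (2019) use set disjointness to prove an $\Omega(n^2)$ query bound for finding a matching that shares most of its pairs with a stable matching. That requirement is stronger than having small $\tau$. Floréen et al. (2010) and Ostrovsky and Rosenbaum (2015) give distributed algorithms that leave few blocking pairs. These works do not use predictions.

**Techniques.** Lemma 3.2 is a variant of the classical argument comparing two stable matchings (see Gusfield and Irving, 1989). The double counting in Lemma 3.3 comes from the sampling technique of Clarkson (1995), in the form given by Gärtner and Welzl (2001). Setting residents aside is reminiscent of the advantage of the short side in random markets (Ashlagi et al., 2017), although our preferences are worst-case. Our lower bound encodes common elements as blocking pairs, following Gonczarowski et al., and pads lists with dummy agents, as McCauley et al. do.

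## 2 Preliminaries

We also use auxiliary instances with unequal sides and incomplete lists. In these, a resident lists exactly the hospitals that list her, and such pairs are *acceptable*. Every agent prefers any acceptable partner to being unmatched. An acceptable pair *blocks* a matching if both members prefer each other to their assignments.

The following facts are standard (Gale and Shapley, 1962; Gale and Sotomayor, 1985; Gusfield and Irving, 1989).

**Theorem 2.1.** *In any such instance:*

1. *Resident-proposing DA runs in time linear in the number of agents and acceptable pairs. Its output is stable, and every resident weakly prefers it to every other stable matching.*
2. *All stable matchings match the same set of agents.*
3. *If some residents are deleted, every remaining resident is weakly better off in the output of DA.*

Throughout, DA means resident-proposing DA. In the *pruned instance* $\hat I$, each hospital lists only its window. A resident is *above* the window of $h$ if $h$ prefers her to everyone in the window, and *below* is defined similarly.

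To *complete* a matching is to pair its unmatched agents arbitrarily. This makes nobody worse off in $I$, so it cannot increase $\tau$.

In Section 3 we fix a stable matching $\mu$ of $I$ whose set $B$ of outliers has size at most $k$.

**Observation 2.2.** *If $h\notin B$ and $r$ is above the window of $h$, then $r$ prefers $\mu(r)$ to $h$.*

*Proof.* The hospital $h$ prefers $r$ to $\mu(h)$, and $(r,h)$ does not block $\mu$. ∎

## 3 Window Truncation with Outliers

### 3.1 Instability in WDA

We first show that WDA has to be modified.

**Lemma 3.1.** *For every even $n\ge4$ there is an instance with two outliers and windows of length at most two on which WDA returns a perfect matching of instability at least $n/2$.*

*Proof.* Let $m=n/2$. For $i\in[m]$, take residents $r_i,y_i$ and hospitals $h_i,z_i$ with lists

$$
\begin{aligned}
h_i&:[r_i,r_{i+1},\dots], & z_i&:[r_i,y_i,\dots],\\
r_i&:[h_{i-1},z_i,h_i,\dots], & y_i&:[z_i,h_m,\dots],
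\end{aligned}
$$

where $h_0$ and $r_{m+1}$ are omitted. The window of $h_i$ consists of its displayed entries, and the window of $z_i$ is $\{y_i\}$.

Match $r_1$ to $z_1$ and $y_1$ to $h_m$. For $i\ge2$, match $r_i$ to $h_{i-1}$ and $y_i$ to $z_i$. Every resident except $y_1$ has her first choice, and $y_1$ prefers only $z_1$, which has its first choice. So this matching is stable. Its outliers are $z_1$ and $h_m$.

In $\hat I$, resident $r_1$ lists only $h_1$, which ranks her first. By induction, WDA matches every $r_i$ to $h_i$. It also matches every $y_i$ to $z_i$. The $m$ disjoint pairs $(r_i,z_i)$ all block this matching in $I$. ∎

### 3.2 Extra Hospitals

Both of our algorithms are analyzed through one construction. An *extension* of $\hat I$ is a set $F$ of *extra hospitals*, each with a strict list of some residents, called its *candidates*. Each resident's order on $H$ is extended to a strict order on $H\cup F$.

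For $P\subseteq R$, let $\hat I_P$ be the instance in which hospitals of $H$ list their windows and extra hospitals list only their candidates in $P$. Let $M_P$ be the output of DA on $\hat I_P$. Define:

- $D(P)$, the residents $r$ who prefer $\mu(r)$ to $M_P(r)$, including all unmatched residents;
- $X(P)$, the residents matched to extra hospitals;
- $V(P)$, the residents $r$ who are candidates of an unmatched extra hospital that they prefer to $M_P(r)$.

Since $M_P$ is stable in $\hat I_P$, we have $V(P)\cap P=\emptyset$.

**Lemma 3.2.** *For every extension and every $P$, at most $k$ residents of $D(P)$ are not matched to a hospital of $H$ in $M_P$.*

*Proof.* Let $r\in D(P)$ be such that $h=\mu(r)\notin B$. The pair $(r,h)$ is acceptable and does not block $M_P$. So $h$ has a partner $r'=M_P(h)$ whom it prefers to $r$. Since $(r',h)$ does not block $\mu$, we have $r'\in D(P)$.

The map $r\mapsto r'$ is injective and is defined on all but at most $k$ members of $D(P)$. Its image consists of members of $D(P)$ who are matched in $H$. ∎

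**Lemma 3.3.** *Suppose $|X(P)|\le d$ for all $P\subseteq R$. If $P$ is a uniformly random set of $s$ residents, then*

$$\mathbb E\,|V(P)|\le d\,\frac{n-s}{s+1}.$$

*Proof.* If $s=n$, then $V(P)$ is empty, so assume $s<n$. We claim that $r\in V(P)$ implies $r\in X(P')$, where $P'=P\cup\{r\}$.

Let $f$ be an extra hospital witnessing $r\in V(P)$, and suppose $r\notin X(P')$. Then $M_{P'}$ uses only pairs of $\hat I_P$. Every acceptable pair of $\hat I_P$ is acceptable in $\hat I_{P'}$, so $M_{P'}$ is stable in $\hat I_P$. By parts 1 and 2 of Theorem 2.1, $r$ weakly prefers $M_P(r)$ to $M_{P'}(r)$, and $f$ is unmatched in $M_{P'}$. Hence $(r,f)$ blocks $M_{P'}$ in $\hat I_{P'}$, a contradiction.

The claim gives

$$\sum_{|P|=s}|V(P)|\le\sum_{|P'|=s+1}|X(P')|\le d\binom n{s+1}.$$

Dividing by $\binom ns$ proves the lemma. ∎

### 3.3 Thinned WDA

**Thinned WDA** takes a parameter $s\in\{0,\dots,n\}$. It deletes a uniformly random set $P$ of $s$ residents from $\hat I$, runs DA, and completes the result to a perfect matching of $I$.

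**Theorem 3.4.** *Thinned WDA runs in $O(W)$ time. If there are at most $k$ outliers, its output $M$ satisfies*

$$\mathbb E\,\tau(M)\le 2s+2k+k\,\frac{n-s}{s+1}.$$

*For $k\le n$ and $s=\lfloor\sqrt{nk}\rfloor$, this is at most $5\sqrt{nk}$.*

*Proof.* Two queries per window position identify the resident there and her rank of the hospital. One bucket sort then builds all the residents' pruned lists. Since $W\ge n$, the total time, including DA, is $O(W)$.

For the analysis only, give each resident $r$ an extra hospital $f_r$. Its only candidate is $r$, and she ranks it immediately after $\mu(r)$. Then $X(P)\subseteq D(P)$. By Lemma 3.2, for every $P$ we have $|X(P)|\le k$, and $M_P$ leaves at most $k$ residents unmatched. If $r\in D(P)\setminus P$, then $f_r$ is unmatched and $r$ prefers it to $M_P(r)$. Thus $D(P)\setminus P\subseteq V(P)$.

Let $M'$ be the algorithm's matching before completion. Deleting $P$ from $\hat I_P$ empties the lists of the extra hospitals, so DA on the resulting instance returns $M'$. By part 3 of Theorem 2.1, every resident outside $P$ weakly prefers $M'$ to $M_P$. This has two consequences:

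- The set $Z\subseteq H$ of hospitals unmatched in $M'$ has size at most $s+k$.
- Every $r\notin P$ who prefers $\mu(r)$ to $M'(r)$ lies in $V(P)$.

Now let $(r,h)$ block $M'$ in $I$, with $r\notin P$ and $h\notin Z\cup B$. The partner $M'(h)$ is in the window of $h$, so $r$ is in or above that window. She is not in it, because $M'$ is stable in the instance on which it was computed. By Observation 2.2, $r$ prefers $\mu(r)$ to $h$, and hence to $M'(r)$. So $r\in V(P)$.

Therefore $P\cup Z\cup B\cup V(P)$ meets every blocking pair. Lemma 3.3 with $d=k$ gives the stated bound. For $s=\lfloor\sqrt{nk}\rfloor$, its three terms are at most $2\sqrt{nk}$, $2\sqrt{nk}$ and $\sqrt{nk}$. ∎

### 3.4 Probed WDA

The second algorithm builds an extension explicitly. Each hospital $h$ receives an *annex* $h^+$, whose candidates are the residents above the window of $h$, ordered as in $L(h)$. Every resident ranks $h^+$ immediately after $h$.

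**Probed WDA** draws a uniformly random set $P$ of $s$ residents and computes $M_P$ for this extension. It discards the pairs that involve annexes and completes the remaining matching.

**Theorem 3.5.** *Probed WDA runs in $O(W+sn)$ time. If there are at most $k$ outliers, its output $M$ satisfies*

$$\mathbb E\,\tau(M)\le 6k+2k\,\frac{n-s}{s+1}.$$

*In particular, $M$ is always stable when $k=0$.*

*Proof.* To build $\hat I_P$, read the windows as before and make two rank queries for each pair in $P\times H$. Bucket sorting and DA take $O(W+sn)$ time.

Write $X=X(P)$. Let $Y\subseteq H$ be the hospitals whose annex is matched in $M_P$. Let $U\subseteq R$ and $Z\subseteq H$ be the residents and hospitals unmatched in $M_P$. Then $|Y|=|X|$ and $|Z|=|X|+|U|$.

By Observation 2.2, a resident matched to $h^+$ with $h\notin B$ lies in $D(P)$. Lemma 3.2 therefore gives $|Y\setminus B|+|U|\le k$. Hence, for every $P$,

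$$|X|+|U|\le2k\qquad\text{and}\qquad|X|+|Y|+|Z|\le6k.$$

Let $M'$ be the matching before completion. Let $(r,h)$ block $M'$ in $I$, with $r\notin X$ and $h\notin Y\cup Z$. Both agents have the same assignments in $M'$ and $M_P$. As in the previous proof, $r$ must be above the window of $h$. She is thus a candidate of the unmatched annex $h^+$, and she prefers it to $M_P(r)$. So $r\in V(P)$.

Therefore $X\cup Y\cup Z\cup V(P)$ meets every blocking pair. Lemma 3.3 with $d=2k$ completes the proof. ∎

**Discussion.** With $s=\lfloor W/n\rfloor$, Probed WDA has the same asymptotic running time as WDA. It is exactly stable under the promise of McCauley et al., and has expected instability at most $8kn^2/W$ otherwise.

Theorem 3.4 also gives a guarantee in terms of *average* error. Suppose predicted ranks differ from the ranks in $\mu$ by at most $\bar\eta$ on average, and let $0<\gamma\le1$. Windows of radius $\bar\eta/\gamma^2$ have at most $\gamma^2n$ outliers. We therefore obtain expected instability at most $5\gamma n$ in time $O(n+n\bar\eta/\gamma^2)$.

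## 4 Adapting the Windows

We now seek exact stability by enlarging the windows. Each round runs DA on the current pruned instance with one change: a resident above the window of $h$ may also propose to $h$, and is then given a private extra seat there, which she keeps for the round. Let $A$ be the resulting assignment, and let $\lambda(h)$ be the number of residents that $h$ holds. The rules of DA give three properties.

- **(P1)** A resident $r$ above the window of $h$ weakly prefers $A(r)$ to $h$.
- **(P2)** If $r$ is in the window of $h$ and prefers $h$ to $A(r)$, then $h$ holds a resident from its window whom it prefers to $r$.
- **(P3)** A hospital holds at most one resident from its window, and none from below it.

If $\lambda(h)=1$ for all $h$, the algorithm outputs $A$. Otherwise it enlarges the windows and starts a new round:

- A hospital with $\lambda(h)\ge2$ extends its window upward by $\lambda(h)-1$ ranks. This is possible by (P3).
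- A hospital with $\lambda(h)=0$ extends its window downward by one rank, unless the window already reaches the end of its list.

Fix any stable matching $\mu$. Call a one-rank extension at $h$ *useful* if it reduces the distance from the rank of $\mu(h)$ to the window.

**Lemma 4.1.** *In a round that does not terminate, at least one extension is useful, and at least half of the extensions are useful.*

*Proof.* Write $x_+=\max(x,0)$ and $e(h)=(\lambda(h)-1)_+$. Let $u(h)$ be the number of ranks by which $\mu(h)$ lies above the window, or zero if she is not above it. The numbers of useful and other upward extensions are

$$\alpha=\sum_h\min(e(h),u(h)),\qquad \beta=\sum_h(e(h)-u(h))_+.$$

Let $Z=\{h:\lambda(h)=0\}$, and let $Z^*\subseteq Z$ contain those $h$ for which $\mu(h)$ is below the window. The round has $\alpha+|Z^*|$ useful extensions.

Let $D$ be the set of residents who prefer $\mu$ to $A$, let $U\subseteq D$ be the unassigned residents, and let $d(h)$ count the members of $D$ held by $h$. By stability of $\mu$, every resident whom $h$ holds and prefers to $\mu(h)$ lies in $D$. We claim that

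$$d(h)\ge(e(h)-u(h))_++\mathbf 1[\mu(h)\in D]-\mathbf 1[h\in Z^*].\tag{2}$$

By (P3), $h$ holds at least $e(h)$ residents from above its window. It prefers all but at most $u(h)$ of them to $\mu(h)$. This proves (2) when $\mu(h)\notin D$.

If $\mu(h)\in D$, then $u(h)=0$ by (P1). By (P2) and (P3), $h$ prefers every resident it holds to $\mu(h)$, and it holds at least one unless $h\in Z^*$. Thus $d(h)=\lambda(h)$, and (2) holds again.

Since $\sum_hd(h)=|D|-|U|$, summing (2) gives $\beta+|U|\le|Z^*|$. Since $\sum_h\lambda(h)=n-|U|$, we also have $|Z|=\alpha+\beta+|U|$. The number of extensions is therefore at most

$$\alpha+\beta+|Z|=2\alpha+2\beta+|U|\le2(\alpha+|Z^*|).$$

The left side is positive, because $Z\ne\emptyset$ in a round that does not terminate. ∎

**Theorem 4.2.** *Let $E$ be the minimum, over stable matchings $\mu$, of the sum over hospitals $h$ of the distance from the rank of $\mu(h)$ to the initial window. The algorithm outputs a stable matching of $I$. Its final windows have total length at most $W+2E$, and its proposals involve at most $W+2E+n$ distinct pairs.*

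*Proof.* For the minimizing $\mu$, at most $E$ extensions are useful in total. Lemma 4.1 then gives termination and the bound $W+2E$.

Suppose $(r,h)$ blocks the output. By (P3), $r$ is in or above the window of $h$. The first case contradicts (P2), since $h$ holds only one resident. The second contradicts (P1).

Finally, consider a proposal from $r$ to $h$ with $r$ outside the final window of $h$. Private seats never reject. So, at that time, $h$ was her favorite among the hospitals whose windows she was above. This set only shrinks and still contains $h$ at the end, so $h$ is her favorite in the final set. Each resident thus accounts for at most one such pair. ∎

Starting from single predicted ranks, the bound is $2n+2E$. The prefix-truncated algorithm of McCauley et al. has a comparable bound (their Theorem 4.6), but only under a promise that all errors have the same sign. Our count ignores repetitions across rounds. Like theirs, it excludes the cost of reading the list prefixes.

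## 5 Lower Bound

This section shows that the algorithms of Section 3 use an optimal number of queries.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that (1) holds for all sufficiently large $n$, all $3\le w\le n$, all $0\le k\le n$ and all $0\le t\le cn$. The lower bounds remain valid if the algorithm may also ask arbitrary yes/no questions about the lists of either one side of the market.*

We use the following result of Kalyanasundaram and Schnitger (1992) and Razborov (1992). Suppose Alice and Bob hold subsets of $[N_0]$ with at most one common element. There is a constant $\delta>0$ such that, for large $N_0$, every public-coin protocol deciding disjointness with error at most $1/3$ sends at least $\delta N_0$ bits in the worst case.

The construction hides many copies of the example in Lemma 3.1.

**Constructing the instance.** Fix positive integers $p,g,m,\ell$ with $gm\le\ell$ and $3p\ell\le n$. The agents come in resident–hospital *default pairs*. There are $p$ *blocks*, each with $3\ell$ default pairs:

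- $g$ *chains*, where chain $a$ consists of the pairs $(r_{a,i},h_{a,i})$ for $i\in[m]$;
- $\ell$ pairs $(y_j,z_j)$ for $j\in\mathbb Z_\ell$, whose hospitals we call *watchers*;
- $2\ell-gm\ge\ell$ *dummy* pairs, whose members rank each other first.

The remaining $n-3p\ell$ pairs are also dummy pairs.

A *cell* is a pair $(a,j)$, where $a$ is a chain and $j\in\mathbb Z_\ell$. There are $N=pg\ell$ cells. Cell $(a,j)$ *owns* the $m$ disjoint pairs $(r_{a,i},z_{j+i})$, $i\in[m]$, using the watchers of the block of $a$. Each pair of a chain resident and a watcher in the same block has exactly one owner.

Given sets $S$ and $T$ of cells, the instance $I(S,T)$ has the lists

$$
\begin{aligned}
h_{a,i}&:[\,r_{a,i},\ r_{a,i+1},\ \dots],\\
y_j&:[\,z_j,\ \dots],\\
r_{a,i}&:[\,h_{a,i-1}\mid \ell\text{ upper slots}\mid h_{a,i}\mid \ell\text{ lower slots}\mid\dots],\\
z_j&:[\,gm\text{ upper slots}\mid y_j\mid gm\text{ lower slots}\mid\dots],
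\end{aligned}
$$

with nonexistent agents omitted.

On the list of a watcher $z$, each chain resident $r$ of the block is assigned her own upper slot, lower slot and dummy resident of the block. If the owner of $(r,z)$ is in $S$, then $r$ takes the upper slot and the dummy takes the lower one. Otherwise the two are swapped. The slots of a chain resident are filled in the same way, using watchers, dummy hospitals and the set $T$. All remaining entries are in a fixed order, with the agent's own block first.

The hospitals' lists depend only on $S$, and the residents' lists only on $T$. The answer to any query is determined by whether one specified cell belongs to one of these sets.

Call an agent *cheated* by a perfect matching $M$ if its default partner ranks it first and it prefers that partner to its partner in $M$. Its default pair then blocks $M$. Default pairs are disjoint, so **at most $\tau(M)$ residents and at most $\tau(M)$ hospitals are cheated**. Note that chain residents, watchers and dummies are all ranked first by their default partners.

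A chain is *active* if one of its cells lies in $S\cap T$. It is *disturbed* by $M$ if one of its default pairs is missing from $M$. Two cells *conflict* if their pairs share an agent. A cell of $S\cap T$ is *isolated* if it conflicts with no other cell of $S\cap T$.

**Lemma 5.2.** *Let $M$ be a perfect matching of $I(S,T)$.*

1. *At most $2\tau(M)$ inactive chains are disturbed.*
2. *At most $2\tau(M)/m$ isolated cells belong to undisturbed chains.*

*Proof.* In a disturbed inactive chain $a$, take the least $i$ with $M(r_{a,i})\ne h_{a,i}$. By minimality, $M(r_{a,i})\ne h_{a,i-1}$. So either $r_{a,i}$ is cheated or her partner is in one of her upper slots. If that partner is a dummy, it is cheated. If it is a watcher, the owner of their pair lies in $T$ and hence not in $S$, so the watcher is cheated. Distinct chains yield distinct cheated agents, which proves part 1.

For part 2, the pairs owned by the cells in question are pairwise disjoint. Let $(r,z)$ be one of them. Resident $r$ has her default partner and prefers $z$. If $(r,z)$ does not block $M$, then $r'=M(z)$ is in an upper slot of $z$. If $r'$ is a dummy, she is cheated. Otherwise, the owner of $(r',z)$ is another cell of $S$ that conflicts with the owner of $(r,z)$. By isolation it is not in $T$, so $r'$ is again cheated. At most $\tau(M)$ of these pairs block, and at most $\tau(M)$ yield cheated residents. Each cell owns $m$ pairs, which proves part 2. ∎

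**Predicted windows.** We use two systems of windows, neither of which depends on $S$ or $T$. In the *narrow* system, a watcher's window is the single rank $gm+1$, and every other window consists of ranks $1$ and $2$. In the *wide* system, every window consists of ranks $1$ through $3\ell$.

**Lemma 5.3.** *Every stable matching $\mu$ of $I(S,T)$ has no outliers in the wide system, and at most $2|S\cap T|$ outliers in the narrow system.*

*Proof.* No agent is cheated by $\mu$, so all dummy pairs belong to $\mu$. If an agent of a block were matched outside it, then both a resident and a hospital of the block would be, and they would form a blocking pair. This proves the first claim.

By Lemma 5.2, inactive chains are undisturbed. Consider an active chain $a$. If $i<m$ and $\mu(r_{a,i})\ne h_{a,i}$, then $r_{a,i+1}$ is matched to $h_{a,i}$, since otherwise these two would block. By induction, every later resident of the chain is also matched to the preceding hospital. So at most one resident of the chain is matched to a watcher, and $h_{a,m}$ is the chain's only possible outlier.

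A watcher is not cheated, so it is an outlier only if it is matched to a chain resident. Each active chain therefore accounts for at most two outliers. ∎

**The reduction.** An almost stable matching need not reveal whether two sets intersect. It does, however, identify a small set of chains that contains most common cells. We exploit this by hiding a genuine common element among decoys. Let $\varepsilon=\min(\delta/12,1/25)$.

**Lemma 5.4.** *Let $K$ be an integer with $1\le K\le\varepsilon pg$, let $t\le\varepsilon\min(pg,Km)$, and let $N$ be sufficiently large. Suppose an algorithm achieves instability at most $t$ with probability at least $9/10$ on every $I(S,T)$ with $|S\cap T|\le K$. Then it makes at least $\delta N/4-1$ queries in the worst case.*

*Proof.* Alice and Bob start with a disjointness instance on $N_0=N-K+1\ge N/2$ elements. They add the same $K-1$ new elements, the *decoys*, to both sets. A public uniformly random bijection onto the cells turns the sets into $S$ and $T$.

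They simulate the algorithm on $I(S,T)$ using public coins. Each query, including any one-sided yes/no question, costs one bit. Both players learn the output $M$.

If more than $3\varepsilon pg$ chains are disturbed, they answer "disjoint". Otherwise Alice sends the restriction of $S$ to the cells of the disturbed chains, using at most $3\varepsilon N$ bits. Bob announces "intersecting" exactly when he finds a common cell that is not a decoy.

This protocol never errs on disjoint inputs. Suppose the inputs intersect, and let $x$ be the cell of the genuine common element. If $\tau(M)\le t$, then by Lemma 5.2 at most $K+2t\le3\varepsilon pg$ chains are disturbed. So an error requires one of three events.

- *The algorithm returns $\tau(M)>t$.* This has probability at most $1/10$.
- *The cell $x$ is not isolated.* Counting itself, $x$ conflicts with at most $\ell+2mg\le3\ell$ cells. A union bound over the decoys gives probability at most $3\ell K/N\le3\varepsilon$.
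- *We have $\tau(M)\le t$, and $x$ is an isolated cell of an undisturbed chain.* Permuting the $K$ common elements before applying the bijection changes neither $S$ nor $T$. Hence, conditioned on $S$, $T$ and the algorithm's coins, $x$ is uniform in $S\cap T$. By Lemma 5.2, this event has probability at most $2t/(Km)\le2\varepsilon$.

The total error is at most $1/10+5\varepsilon<1/3$. If the algorithm makes at most $q$ queries, it follows that $q+3\varepsilon N+1\ge\delta N/2$. Thus $q\ge\delta N/4-1$. ∎

*Proof of Theorem 5.1.* We take $c$ sufficiently small in terms of $\varepsilon$.

*The bound $\Omega(nw)$.* Set

$$m=1,\qquad g=\ell=\lfloor w/3\rfloor,\qquad p=\lfloor n/(3\ell)\rfloor,\qquad K=\lfloor\varepsilon pg\rfloor.$$

Then $pg\ge n/6$, so the conditions of Lemma 5.4 hold for $t\le cn$ and large $n$. The wide windows have length at most $w$ and no outliers. Hence $Q=\Omega(pg\ell)=\Omega(nw)$.

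*The bound $\Omega(n^2k/(k+t))$.* Let $k\ge2$ and $t\le c\sqrt{nk}$. Set $p=1$, $\ell=\lfloor n/3\rfloor$ and

$$K=\min\left(\lfloor k/2\rfloor,\lfloor\varepsilon\ell/4\rfloor\right),\qquad m=1+\left\lfloor\frac t{\varepsilon K}\right\rfloor,\qquad g=\lfloor\ell/m\rfloor.$$

For large $n$ we have $K\ge\max(1,\varepsilon k/25)$. Also $t\le\varepsilon Km$, and

$$Km\le\frac{\varepsilon\ell}4+\frac{cn}\varepsilon,\qquad tm\le t+\frac{t^2}{\varepsilon K}\le cn+\frac{25c^2n}{\varepsilon^2}.$$

For small $c$, both right-hand sides are at most $\varepsilon\ell/2$. Hence $m\le\ell$ and $g\ge\ell/(2m)$, which gives $K\le\varepsilon g$ and $t\le\varepsilon g$.

When $|S\cap T|\le K$, the narrow windows have at most $2K\le k$ outliers. Since $m=O(1+t/k)$, Lemma 5.4 gives

$$Q=\Omega(g\ell)=\Omega(n^2/m)=\Omega\!\left(\frac{n^2k}{k+t}\right).$$

The larger of the two lower bounds is at least half of their sum.

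*Upper bounds.* By Markov's inequality, expected instability at most $t/10$ suffices. If $t\ge50\sqrt{nk}$, Theorem 3.4 achieves this with $O(nw)$ queries. For the second case of (1), if $t\le120k$, run classic DA with $O(n^2)$ queries. If $t>120k$, apply Theorem 3.5 with $s=\lceil40kn/t\rceil\le n$, which uses $O(nw+n^2k/t)$ queries. ∎

Two special cases concern the original setting. Taking $k=t=0$ shows that WDA is optimal under its own promise. Taking $k=2$ and $t=0$ shows that *finding* a stable matching needs $\Omega(n^2)$ queries with only two outliers, whereas the lower bound of McCauley et al. is stated for testing a prediction.

## 6 Conclusion

Window truncation remains useful when some predictions are wrong. With $k$ outliers, a small amount of randomness confines the instability to $O(\sqrt{nk})$ agents at no asymptotic cost. Below that level, instability $t$ costs $\Theta(nw+n^2k/(k+t))$ queries, which sampling residents achieves. We leave open the constant in the threshold, the lower bound for a single outlier, and the best tradeoff for deterministic algorithms.
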